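# The Cube-Root Pareto Regret Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with $K$ conflicting objectives first settles on a Pareto optimal vector of long-run loss rates. Its regret in each objective is the loss in excess of that rate. We ask which trade-offs between these regrets can be guaranteed in every round.

We answer this for every finite full-information game with expected losses, at every Pareto optimal rate vector outside a set of dimension at most $K-2$. Where the frontier of rates is flat, the regret is $O(\ln T)$. Where it is curved, the regret is of order $T^{1/3}$, and we characterise all realisable budgets to leading order. The game enters only through a weight vector $q^*$ and a number $\lambda>0$. With known horizon, the asymptotic Pareto frontier of budgets $\rho T^{1/3}$, $\rho\ge0$, is the simplex $\langle q^*,\rho\rangle=(3\lambda)^{1/3}$. For horizon-free budgets $\rho t^{1/3}$ the threshold is larger by the factor $(27/4)^{1/3}$, whatever the game and the number of objectives. Ordinary regret with respect to experts lies in the exceptional set.

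## 1 Introduction

Learners are often judged by several losses at once. A classifier, for instance, must limit both its false positives and its false negatives. Blackwell [2] determined which vectors $z$ of losses per round can be sustained against an adversary. For each of them his strategy ensures that the cumulative loss in objective $k$ after $t$ rounds is at most

$$t z_k+O(\sqrt t)\qquad\text{for each objective }k.\tag{1}$$

The remainder in (1) has one entry per objective, so it has a Pareto frontier of its own. Koolen [1] computed this frontier when the two objectives are the regrets with respect to two experts, and found a Gaussian curve at scale $\sqrt T$. He asked for the frontier with more than two experts, and for the frontier of strategies that do not know the horizon.

We pose both questions for general objectives. One might expect a more complicated curve at scale $\sqrt T$, different for each game. In fact neither the curve nor the scale is typical.

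Consider binary prediction with absolute loss, and count false positives and false negatives separately. The rates $(\frac14,\frac14)$ are Pareto optimal. If only round $T$ is inspected, an excess of $O(\ln T)$ suffices. We show that the least common excess that can be guaranteed throughout rounds $1,\dots,T$, and the least multiple of $t^{1/3}$ that can be guaranteed for all $t$, are asymptotically

$$\Big(\frac{3\pi^2}{1024}\,T\Big)^{1/3}\qquad\text{and}\qquad\Big(\frac{81\pi^2}{4096}\,t\Big)^{1/3}.\tag{2}$$

### 1.1 This paper

We show that (2) is an instance of a general law. Take any finite game and a Pareto optimal rate vector at which the frontier of rates is curved, outside an exceptional set of dimension at most $K-2$. Let $q^*$ be the normal to that frontier, scaled to sum to one. We identify a constant $\lambda>0$ with the following property. A continuous budget schedule $T^{1/3}\rho(t/T)$ with $\rho(0)\ge0$ can be met up to $o(T^{1/3})$ if and only if some positive function $w$ satisfies

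$$w(\tau)+\lambda\int_0^\tau\frac{\mathrm ds}{w(s)^2}\ \le\ \langle q^*,\rho(\tau)\rangle\qquad\text{for almost all }\tau\in[0,1].\tag{3}$$

The two terms have a simple meaning. The learner can confine the imbalance between its objectives to a region of size $L$, at a cost of $\lambda/L^2$ per round in $q^*$-weighted loss. The budget must cover the present size of the region and the cost accumulated so far.

From (3) we obtain the fixed-horizon and horizon-free frontiers for any number of objectives. We give a variational formula for $\lambda$ and evaluate it in closed form for two objectives. In isotropic cases it is a multiple of a Dirichlet eigenvalue.

Two restrictions apply. As in [1], the learner is charged the expected loss of its mixed action, so sampling noise is not counted. Also, the law says nothing about corners of the rate region. Ordinary expert regret sits at such a corner, so we do not settle Koolen's questions for that game. However, his two-expert game falls under the law as soon as rounds in which the learner beats an expert earn less than full credit (Section 5.1).

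### 1.2 Related work

Bound (1) is the general guarantee in approachability theory; see [4] for a recent multi-objective treatment. Perchet and Mannor [3] give geometric conditions under which the remainder can instead be bounded. Harvey, Liaw, Perkins and Randhawa [10] find the optimal symmetric horizon-free regret for two experts.

Multi-objective regret is dual to repeated games with incomplete information on one side [5, 8], and our Lemma 4 is a form of that duality. In those games Zamir [6] exhibited total errors of order $1$, $\ln T$ and $\sqrt T$ in the final round. Proposition 5(a) is in his spirit. Gaussian limits at scale $\sqrt T$ were found by Mertens and Zamir [7] and De Meyer [8]. Sandomirskiy [9] gives conditions for bounded and for $\sqrt T$ growth in almost-fair games.

Several ingredients have stochastic precedents. An inverse-square cost of confinement is known, up to constants, for queues [11, 12]. Our formula for $\lambda$ is a game version of the state-constrained ergodic problem of Lasry and Lions [13]. Cube roots, and the same ratio $(27/4)^{1/3}$, appear for branching random walks kept below a barrier; compare [14] with [15]. Our passage to the limit uses test functions as in [16]. We are not aware of an earlier cube-root limit theorem for adversarial multi-objective games.

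## 2 Setup

There are finitely many actions, finitely many outcomes and $K\ge2$ objectives. In round $t$ the learner announces a distribution $p_t$ on actions. The adversary then reveals an outcome $x_t$, and the learner incurs $\ell(p_t,x_t)\in\mathbb R^K$, which is linear in $p_t$. We extend $\ell$ linearly to distributions $\mu$ on outcomes. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector.

Let $\triangle$ be the simplex of weights on objectives, and let $E$ be the subspace of vectors with sum zero. Put

$$u(q):=\min_p\max_\mu\,\langle q,\ell(p,\mu)\rangle,\qquad Z:=\{z\in\mathbb R^K\mid\langle q,z\rangle\ge u(q)\text{ for all }q\in\triangle\}.$$

By [2], $Z$ is the set of sustainable rates. Fix a Pareto optimal *target* $z\in Z$ and write

$$a(p,x):=\ell(p,x)-z,\qquad v(q):=u(q)-\langle q,z\rangle\le0,\qquad R_t:=\sum_{s=1}^t a(p_s,x_s).$$

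We call $R_t$ the *regret*. The *$q$-game* is the scalar game $\langle q,a\rangle$, whose value is $v(q)$.

**Definition 1.** Budgets $r_0,\dots,r_T\in\mathbb R^K$ are *realisable* if some strategy ensures $R_t\le r_t$ for all $t$ and all outcome sequences. We allow $T=\infty$. The set of realisable constant budgets is $\mathbb G_T$.

In Koolen's game a guarantee for the last round holds automatically in all earlier rounds [1, Lemma 3], so this $\mathbb G_T$ agrees with his.

We next describe the targets that we treat.

**Definition 2.** The target is *regular of rank $d$* if there are

- a weight $q^*\in\triangle$ with positive entries,
- an orthogonal decomposition $E=E_1\oplus E_2$ with $\dim E_1=d$,
- a compactly supported $C^2$ map $\gamma:E_1\to E_2$ with $\gamma(0)=0$ and $D\gamma(0)=0$,
- a positive definite $Q$ on $E_1$ and constants $\epsilon_0,M_0>0$,

such that the surface $m(\theta):=q^*+\theta+\gamma(\theta)$ has these properties.

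**(R1)** $v(m(\theta))=-\frac12\theta^\top Q\theta+o(|\theta|^2)$ as $\theta\to0$.

**(R2)** $v(q)\le-\epsilon_0(|\theta|^2+|n|)$ for every $q=m(\theta)+n\in\triangle$ with $\theta\in E_1$, $n\in E_2$.

**(R3)** For all small $\theta$ and all $\epsilon\ge0$, every $\epsilon$-optimal mixed action of either player in the $m(\theta)$-game is within $M_0\epsilon$ of an optimal one.

Regularity requires no assumption on the game.

**Lemma 3.** *In every finite game, all Pareto optimal targets outside a semialgebraic set of dimension at most $K-2$ are regular. At these targets $q^*$ is normal to $\partial Z$, and $d$ is the number of nonzero principal curvatures of $\partial Z$.*

The proof is in Appendix A.1. From now on the target is regular.

## 3 Trade-offs at a finite horizon

We first express realisability in terms of convex functions on $\triangle$. We then determine what it costs to keep such a function small.

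A *move* consists of a distribution $\mu$ on outcomes and a weight $q_x\in\triangle$ for each outcome $x$. With $\mathbb E$ denoting expectation over $x\sim\mu$, we associate with it

$$q:=\mathbb E q_x,\qquad \xi_x:=q_x-q,\qquad g:=\min_p\mathbb E\langle q_x,a(p,x)\rangle,\qquad J(F):=\mathbb EF(q_x)-F(q).$$

We call $g$ the *gain*. The Jensen gap $J(F)$ is nonnegative for convex $F$ and vanishes for affine $F$.

**Lemma 4.** *Budgets $(r_t)$ are realisable iff there are continuous convex functions $F_t$ on $\triangle$ with $F_0\ge0$ and $F_t\le\langle\cdot,r_t\rangle$, such that every move satisfies*

$$F_{t-1}(q)+g\le\mathbb EF_t(q_x)\qquad\text{for each }t\ge1.\tag{4}$$

*Proof.* Given a strategy, let $F_t(q)$ be the maximum of $\langle q,R_t\rangle$ over outcome sequences. For a given move, take a sequence attaining $F_{t-1}(q)$, and let $p$ be the learner's next action. Then $F_t(q_x)\ge\langle q_x,R_{t-1}+a(p,x)\rangle$, and averaging gives (4).

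Conversely, we maintain $\langle\cdot,R_t\rangle\le F_t$ by playing a minimiser in

$$\min_p\ \max_{x,\ q'\in\triangle}\ \langle q',R_{t-1}+a(p,x)\rangle-F_t(q').\tag{5}$$

By the minimax theorem we may instead let the maximiser first choose a distribution of $(x,q')$. Since $F_t$ is convex, it loses nothing by replacing $q'$ with its conditional mean given $x$. So (5) equals the supremum over moves of $\langle q,R_{t-1}\rangle+g-\mathbb EF_t(q_x)$, which is at most $0$. $\square$

We will use two elementary estimates. Let $C_0:=\max_{p,x}|a(p,x)|$. Choosing $p$ optimal in the $q$-game gives

$$g\le v(q)+C_0\,\mathbb E|\xi_x|.\tag{6}$$

Next, let $k$ be a convex $C^1$ function on $\mathbb R$ with $k''\ge\omega>0$ almost everywhere on $[y-r,y+r]$. Then for all $y'$,

$$k(y')-k(y)-k'(y)(y'-y)\ \ge\ s|y'-y|-\frac{s^2}{2\omega}\qquad\text{whenever }0\le s\le\omega r.\tag{7}$$

Indeed, the left side grows with $|y'-y|$ at rate at least $\min(\omega|y'-y|,s)$.

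Polynomial regret can only arise when the target has positive rank and budgets are enforced before the last round.

**Proposition 5.** *(a) For each $T\ge2$ some strategy ensures $R_T\le O(\ln T)\mathbf 1$. (b) If $d=0$, some strategy ensures $R_t\le O(\ln T)\mathbf 1$ for all $t\le T$.*

*Proof.* (a) By (R2), $v(q)\le-\epsilon_1|q-q^*|^2$ for some $\epsilon_1>0$. By (6) and the AM–GM inequality, (4) holds for

$$F_t(q)=\epsilon_1(T+1-t)|q-q^*|^2+\sum_{s=0}^{t-1}\frac{C_0^2}{4\epsilon_1(T-s)},$$

and $F_T=O(\ln T)$.

(b) Here $n=q-q^*$. In orthonormal coordinates let $F(q)=\sum_jk(n_j)$, where $k(0)=k'(0)=0$ and $k''(y)=A/(|y|+1/T)$. Apply (7) with $r=|n|+1/T$, $\omega=A/(2r)$ and $s=C_0$. For a large constant $A$ this gives $J(F)\ge C_0\mathbb E|\xi_x|-\epsilon_0r$. By (6) and (R2), the functions $F_t=F+\epsilon_0t/T$ satisfy (4). They are nonnegative and $O(\ln T)$. $\square$

### 3.1 The cost of confinement

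Assume from here on that $d\ge1$. Let $P^*$ and $X^*$ be the sets of optimal mixed actions of the learner and the adversary in the $q^*$-game. For $\mu\in X^*$, let

$$P(\mu):=\{p\in P^*\mid a(p,\mu)=0\}$$

be the optimal actions that meet the target exactly against $\mu$. Write $\bar a$ for the projection of $a$ onto $E_1$. For positive definite $B$ on $E_1$, the unavoidable fluctuation is measured by

$$H(B):=\tfrac12\sup_{\mu\in X^*}\ \min_{p\in P(\mu)}\ \mathbb E_\mu\big[\bar a(p,x)^\top B\,\bar a(p,x)\big].$$

The room available for it is the polytope

$$\Sigma:=\{b\in E_1\mid\langle b,\theta\rangle\le1\text{ for all }\theta\in E_1\text{ with }q^*+\theta\in\triangle\},$$

which is bounded and has $0$ in its interior. Call $f\in C^2(E_1)$ *admissible* if $D^2f\succ0$ and $\nabla f\in\Sigma$ everywhere. We define

$$\lambda:=\inf_{f\text{ admissible}}\ \sup_{y\in E_1}\Big[H\big(D^2f(y)^{-1}\big)-\tfrac12y^\top Qy\Big],\tag{8}$$

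and call the supremum the *level* of $f$. The next three lemmas are proved in Appendices A.2–A.4.

Curvature always makes confinement costly.

**Lemma 6.** *Each set $P(\mu)$ is nonempty, and $0<\lambda<\infty$.*

A convex function of height $L$ can pay for every gain, up to about $\lambda/L^2$.

**Lemma 7.** *For each $\lambda'>\lambda$ there are a constant $C$ and continuous convex functions $\Phi_L$ on $\triangle$, defined for all large real $L$, such that*

*(a) $\Phi_L(q^*)=0$ and $\Phi_L\le L$;*

*(b) $|\Phi_L(q)-\Phi_{L'}(q)|\le C|L-L'|\,|q-q^*|$;*

*(c) for each $M$, once $L$ is large enough, every move satisfies $g+M|q-q^*|/L^2\le J(\Phi_L)+\lambda'/L^2$.*

No convex function does better, even on moves close to $q^*$.

**Lemma 8.** *Let $w,\eta\ge0$, and let $L\to\infty$ along a sequence. Let $\Phi_L$ be convex on $\triangle$ with $\Phi_L(q^*)=0$ and $\Phi_L\le(w+o(1))L$. Suppose that for each $M$, uniformly over moves with $\max_x|q_x-q^*|\le M/L$,*

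$$g\le J(\Phi_L)+\frac{\eta+o(1)}{L^2}.$$

*Then $\lambda\le w^2\eta$.*

### 3.2 The strategy

The learner plays (5) with a potential $\Phi_L$, and slowly changes its size and offset.

**Lemma 9.** *For each $\lambda'>\lambda$ and $M$ there is an $L_{\min}$ with the following property. Let $L_t\ge L_{\min}$ and $c_t\in\mathbb R^K$ satisfy $c_0\ge(L_0/\min_kq_k^*)\mathbf 1$ and, for $t\ge1$,*

$$|L_t-L_{t-1}|\le\frac M{L_t^2},\qquad|c_t-c_{t-1}|\le\frac M{L_t^2},\qquad\langle q^*,c_t-c_{t-1}\rangle\ge\frac{\lambda'}{L_t^2}.$$

*Then the budgets $c_t+L_t\mathbf 1$ are realisable.*

*Proof.* Apply Lemma 4 to $F_t=\Phi_{L_t}+\langle\cdot,c_t\rangle$. For any $q$, the weight $q^*$ is a mixture of $q$, with coefficient $\min_kq^*_k$, and another point of $\triangle$. So convexity and (a) give $\Phi_L\ge-L/\min_kq_k^*$, whence $F_0\ge0$. By (b) and then (c),

$$\mathbb EF_t(q_x)-F_{t-1}(q)\ \ge\ J(\Phi_{L_t})+\frac{\lambda'}{L_t^2}-\frac{(C+1)M|q-q^*|}{L_t^2}\ \ge\ g.\qquad\square$$

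Apart from the speed limit, only the $q^*$-weighted increment of $c_t$ is constrained. Regret can therefore be shifted between objectives at no leading-order cost. This is why the frontiers below are flat.

## 4 The asymptotic trade-off profile

We now rescale time by $T$ and regret by $T^{1/3}$.

**Definition 10.** A continuous schedule $\rho:[0,1]\to\mathbb R^K$ is *asymptotically realisable* if there are $\epsilon_T\to0$ such that, for each $T$, the budgets $T^{1/3}(\rho(t/T)+\epsilon_T\mathbf 1)$, $t=0,\dots,T$, are realisable.

Our main result identifies these schedules.

**Theorem 11.** *Let the target be regular of rank $d\ge1$. A continuous schedule $\rho$ is asymptotically realisable iff $\rho(0)\ge0$ and some measurable $w:[0,1]\to(0,\infty)$ satisfies (3). These conditions are necessary even for realisability along a subsequence of horizons.*

*Proof.* Write $\beta=\langle q^*,\rho\rangle$.

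*Necessity.* As $R_0=0$, we need $\rho(0)\ge0$. Let $L=T^{1/3}$, let $r_t$ be the budgets, take $F_t$ from Lemma 4, and put $D_t=F_t(q^*)$. A move with $\mu\in X^*$ and all $q_x=q^*$ has gain $0$, so $D_t$ is nondecreasing. Moreover $0\le D_t\le\langle q^*,r_t\rangle$. By Helly's theorem, along a subsequence $D_{\lfloor\tau T\rfloor}/L$ converges pointwise to a nondecreasing function $D$ with $0\le D\le\beta$.

Fix $\tau_1<\tau_2$, let $t_i=\lfloor\tau_iT\rfloor$, and average the potentials over this window:

$$\Phi_L(q):=\frac1{t_2-t_1}\sum_{t=t_1+1}^{t_2}\big(F_t(q)-D_t-\langle q-q^*,r_t\rangle\big).$$

This function is convex and vanishes at $q^*$. It is at most $(\bar w+o(1))L$, where $\bar w$ is the average of $\beta-D$ over $[\tau_1,\tau_2]$. Summing (4) for a fixed move gives

$$g\le J(\Phi_L)+\frac{F_{t_2}(q)-F_{t_1}(q)}{t_2-t_1}.$$

Each $F_t$ is convex, at most $O(L)$, and nonnegative at the interior point $q^*$. It is therefore $O(L)$-Lipschitz near $q^*$, and $F_t(q)=D_t+O(1)$ when $|q-q^*|=O(1/L)$. Lemma 8 now yields

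$$\lambda\le\bar w^2\,\frac{D(\tau_2)-D(\tau_1)}{\tau_2-\tau_1}.$$

Shrinking the window shows that $\lambda\le(\beta-D)^2D'$ wherever $D$ is differentiable. So $w:=\beta-D$ is positive almost everywhere, and $D(\tau)\ge\int_0^\tau D'\ge\lambda\int_0^\tau w^{-2}$. After changing $w$ on a null set, this is (3).

*Sufficiency.* Fix $\delta\in(0,1)$. Choose $h\in(0,\delta^3]$ such that $\rho$ varies by at most $\delta$ on intervals of length $h$. Let $Y(\tau)=\int_0^\tau w^{-2}$, extend $w,Y,\rho,\beta$ by zero to negative times, and let a tilde denote the average over $[\tau-h,\tau]$. Then $\tilde\rho$ and $W:=\delta+\tilde w$ are Lipschitz, with $\tilde\rho(0)=0$ and $W(0)=\delta$. Since $\rho(0)\ge0$, we have $\tilde\rho\le\rho+2\delta\mathbf 1$.

Averaging (3) gives $\tilde w+\lambda\tilde Y\le\tilde\beta$. For $\tau\ge h$, Jensen's inequality gives $W^{-2}\le\tilde Y'$. Also $\int_0^hW^{-2}\le\delta$. As $\tilde Y\le\max\beta/\lambda$, it follows that

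$$W(\tau)+(\lambda+\delta)\int_0^\tau W^{-2}\le\tilde\beta(\tau)+O(\delta).$$

Apply Lemma 9 with $\lambda'=\lambda+\delta$, $L_t=T^{1/3}W(t/T)$ and

$$c_t=T^{1/3}\big(\tilde\rho-\tilde\beta\mathbf 1\big)(t/T)+\Big(\frac{L_0}{\min_kq_k^*}+\sum_{s=1}^t\frac{\lambda'}{L_s^2}\Big)\mathbf 1.$$

Its hypotheses hold for large $T$, with $M$ independent of $T$. The resulting budgets are at most $T^{1/3}(\rho(t/T)+(O(\delta)+o(1))\mathbf 1)$. Finally, let $\delta\to0$ slowly with $T$. $\square$

### 4.1 Known and unknown horizon

Constant schedules and multiples of $\tau^{1/3}$ give the two frontiers that we set out to find.

**Theorem 12.** *Let the target be regular of rank $d\ge1$.*

*(a) In the sense of Kuratowski convergence of sets,*

$$\lim_{T\to\infty}\frac{\mathbb G_T}{T^{1/3}}=\big\{\rho\ge0\ \big|\ \langle q^*,\rho\rangle\ge(3\lambda)^{1/3}\big\}.$$

*(b) Let $\rho\in\mathbb R^K$. If $\langle q^*,\rho\rangle>(81\lambda/4)^{1/3}$, a single strategy guarantees $R_t\le\rho t^{1/3}+O(1)\mathbf 1$ for all $t$. If $\langle q^*,\rho\rangle<(81\lambda/4)^{1/3}$, no budgets of the form $\rho t^{1/3}+o(t^{1/3})\mathbf 1$ are realisable for all $t$.*

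*Proof.* (a) Let $\beta=\langle q^*,\rho\rangle$. If (3) holds, then $S(\tau):=\beta-\lambda\int_0^\tau w^{-2}$ is at least $w$ almost everywhere. Hence $(S^3)'\le-3\lambda$, and $S(1)\ge0$ forces $\beta^3\ge3\lambda$. Conversely, $w(\tau)=(3\lambda(1-\tau))^{1/3}$ makes the left side of (3) equal to $(3\lambda)^{1/3}$ for $\tau<1$. Now apply Theorem 11.

(b) If such budgets are realisable, then the schedule $\rho\tau^{1/3}$ is asymptotically realisable. Take $w$ from (3), and let $s\in(0,\beta]$ be the essential supremum of $w(\tau)/\tau^{1/3}$. Then $\int_0^\tau w^{-2}\ge3\tau^{1/3}/s^2$, so (3) gives

$$\beta\ge s+3\lambda/s^2\ge(81\lambda/4)^{1/3}.$$

For the positive claim, choose $\lambda'>\lambda$ such that $s:=(6\lambda')^{1/3}$ satisfies $\beta\ge3s/2$. Put

$$L_t=s(t+t_0)^{1/3},\qquad c_t=(\rho-s\mathbf 1)(t+t_0)^{1/3}+C'\mathbf 1.$$

Then $\langle q^*,c_t-c_{t-1}\rangle\ge\frac s6(t+t_0)^{-2/3}=\lambda'/L_t^2$. The speed limits of Lemma 9 hold with $M$ independent of $t_0\ge1$. Taking first $t_0$ and then $C'$ large, we realise the budgets $\rho(t+t_0)^{1/3}+C'\mathbf 1$. $\square$

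The ratio of the two thresholds is $(27/4)^{1/3}\approx1.89$.

## 5 Evaluating the constant

When fluctuation and curvature are isotropic, (8) is a classical eigenvalue problem.

**Theorem 13.** *Suppose that $H(B)=\frac12\sigma^2\operatorname{tr}B$ and $Q=\kappa I$, as is automatic for $d=1$. Let $\Lambda$ be the principal Dirichlet eigenvalue of $-\Delta$ on $\Sigma$. Then*

$$\lambda=\frac{\sigma^4\Lambda}{2\kappa}.$$

*In particular, for $d=1$ we have $\lambda=\pi^2\sigma^4/(2\kappa|\Sigma|^2)$, where $|\Sigma|$ is the length of $\Sigma$.*

*Proof.* Lemma 6 implies $\sigma>0$. In terms of the convex conjugate $U=f^*$, the level of $f$ is the supremum over $\nabla f(E_1)$ of

$$\mathcal LU:=\tfrac12\sigma^2\Delta U-\tfrac12\kappa|\nabla U|^2.$$

The positive principal eigenfunction $\varphi$ of a bounded convex domain is log-concave [17]. So $U_0=-(\sigma^2/\kappa)\ln\varphi$ is convex and tends to infinity at $\partial\Sigma$. Differentiation gives $\mathcal LU_0=\lambda_0:=\sigma^4\Lambda/(2\kappa)$.

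For the upper bound, the conjugate of $U=(1+\delta)U_0+\delta|b|^2$ is admissible. Completing the square gives

$$\mathcal LU\le(1+\delta)\lambda_0+\delta\sigma^2d+2\kappa\delta(1+\delta)|b|^2=\lambda_0+O(\delta).$$

For the lower bound, let $f$ be admissible and put $U_\delta(b)=U_0(b/(1+\delta))$. The lower semicontinuous function $f^*-U_\delta$ attains its minimum on $\Sigma$ at some $b$. Since $f^*$ is infinite outside $\Sigma$, the vector $y=\nabla U_\delta(b)$ is a subgradient of $f^*$ at $b$. Thus $b=\nabla f(y)$, and $f^*$ is $C^2$ near $b$. The conditions for a minimum give $\mathcal Lf^*(b)\ge\mathcal LU_\delta(b)=\lambda_0/(1+\delta)^2$. Let $\delta\to0$ in both bounds. $\square$

In both examples below, for $q$ near $q^*$ the matrix $\langle q,\ell\rangle$ is square and nonsingular and both players have fully mixed optimal actions. This implies (R3), and that the optimal actions are unique. Indeed, the payoffs of any mixed action, minus the value, average to zero under the opponent's optimal action. So the worst of them bounds all of them in absolute value, and nonsingularity then bounds the distance to the optimal action.

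### 5.1 Absolute loss with partial refunds

Take Koolen's game, with prediction $p\in[0,1]$, outcome $x\in\{0,1\}$ and the two constant experts. Multiply each negative instantaneous regret by a refund factor $\alpha\in[0,1)$:

$$\ell(p,0)=\big(p,\,-\alpha(1-p)\big),\qquad\ell(p,1)=\big(-\alpha p,\,1-p\big).$$

Koolen's game is $\alpha=1$, while $\alpha=0$ counts false positives and false negatives.

For the weight $(1-s,s)$, the optimal prediction is $p=s$, the adversary plays $1$ with probability $(1-s+\alpha s)/(1+\alpha)$, and the value is $(1-\alpha)s(1-s)$. For $s\in(0,1)$, the target $z=(1-\alpha)(s^2,(1-s)^2)$ has $v(1-s',s')=-(1-\alpha)(s'-s)^2$. It is therefore regular of rank one. In an orthonormal coordinate on $E$,

$$\kappa=1-\alpha,\qquad\sigma^2=\tfrac12(1-s+\alpha s)(s+\alpha-\alpha s),\qquad|\Sigma|=\frac1{\sqrt2\,s(1-s)}.$$

Theorem 13 gives

$$\lambda=\frac{\pi^2s^2(1-s)^2(1-s+\alpha s)^2(s+\alpha-\alpha s)^2}{4(1-\alpha)}.$$

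For $\alpha=0$ and $s=\frac12$ this is $\pi^2/1024$, which proves (2). As $\alpha\to1$ the frontier of rates collapses to a corner and $\lambda$ diverges, consistently with the scale $\sqrt T$ in [1].

### 5.2 More than two objectives

Consider prediction with $K$ classes, where objective $k$ counts the false alarms for class $k$. That is, $\ell^k(p,x)=p_k$ if $x\ne k$, and $0$ otherwise.

Playing $p_k\propto1/q_k$ shows that $u(q)\le(K-1)/\sum_kq_k^{-1}$. Near the uniform weight, the outcome distribution $\mu_j=1-(K-1)q_j^{-1}/\sum_kq_k^{-1}$ shows equality. Hence the target $z=\frac{K-1}{K^2}\mathbf 1$ is regular of rank $K-1$, with uniform $q^*$. We find $\kappa=2(K-1)/K$ and $\sigma^2=K^{-3}$, and $\Sigma$ is a regular simplex with edge length $K\sqrt2$. Therefore

$$\lambda=\frac{\Lambda}{4K^5(K-1)}.$$

An equilateral triangle with side $l$ has $\Lambda=16\pi^2/(3l^2)$, so $\lambda=\pi^2/3^8$ for three classes. The least $r$ for which all three false alarm counts can be kept at most $2t/9+r$ throughout $t\le T$ is asymptotically $(\pi^2T/3^7)^{1/3}$.

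## 6 Conclusion

At every Pareto optimal target of a finite game, outside a set of dimension at most $K-2$, the regret that can be guaranteed in every round is either $O(\ln T)$ or of order $T^{1/3}$. The curvature of the frontier of rates decides which. In the curved case the single inequality (3) describes, to leading order, all trade-offs across objectives and across time.

The exceptional targets, including ordinary expert regret, are not covered. It would be interesting to describe the transition from our flat frontier to Koolen's Gaussian one when the refund $\alpha$ tends to $1$ with $T$. We have also not determined the lower-order terms.

## References

[1] W. M. Koolen. The Pareto regret frontier. *NIPS*, 2013.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[3] V. Perchet and S. Mannor. Approachability, fast and slow. *COLT*, 2013.

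[4] D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. arXiv:2108.03837.

[5] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[6] S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *Int. J. Game Theory* 1, 1971.

[7] J.-F. Mertens and S. Zamir. The normal distribution and repeated games. *Int. J. Game Theory* 5, 1976.

[8] B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21, 1996.

[9] F. Sandomirskiy. On repeated zero-sum games with incomplete information and asymptotically bounded values. arXiv:1509.01727.

[10] N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994.

[11] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48, 2002.

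[12] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inf. Theory* 53, 2007.

[13] J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.* 283, 1989.

[14] M. Fang and O. Zeitouni. Consistent minimal displacement of branching random walks. *Electron. Commun. Probab.* 15, 2010.

[15] B. Jaffuel. The critical barrier for the survival of branching random walk with absorption. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

[16] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.

[17] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

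[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[20] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton, 1956.

[21] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

## A Proofs

### A.1 Regular targets (Lemma 3)

Let $\psi(z')=\max_{q\in\triangle}(u(q)-\langle q,z'\rangle)$. This function is convex and semialgebraic, and $\psi(z'+s\mathbf 1)=\psi(z')-s$. Thus $Z=\{\psi\le0\}$, and $\partial Z$ is a graph over $E$. Where $\psi$ is differentiable, the maximiser is unique and equals $\hat q(z'):=-\nabla\psi(z')$.

For a single matrix game, the error bound in (R3) holds with a finite constant [19]. The least such constant is a semialgebraic function of the weight. A semialgebraic function is $C^3$ outside a closed semialgebraic set of lower dimension [18]. Apply this on $E$, and use the invariance along $\mathbf 1$. Outside a set of dimension at most $K-2$, each $z\in\partial Z$ then has a neighbourhood on which

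- $\psi$ is $C^3$ and its Hessian has constant rank $d$;
- the support of $\hat q$ is constant;
- the error-bound constant at $\hat q$ is bounded.

Take a Pareto optimal such $z$, and put $q^*=\hat q(z)$. If $q_k^*=0$, then $\psi$ is locally independent of its $k$-th argument. We could then lower $z_k$ without leaving $Z$, so $q^*$ must be positive.

The Hessian $\Psi=D^2\psi(z)$ annihilates $\mathbf 1$, so its rank is the number of nonzero principal curvatures of $\partial Z$. Let $E_1\subseteq E$ be its range, and let $Q$ be its inverse on $E_1$. By the constant rank theorem, $\hat q$ maps a neighbourhood of $z$ onto a $C^2$ surface tangent to $E_1$ at $q^*$. Write this surface locally as $m(\theta)$, and extend $\gamma$ by a cutoff. Then (R3) holds.

For small $\zeta\in E_1$ we have $\hat q(z+\zeta)=m(\theta)$ with $\theta=-\Psi\zeta+o(|\zeta|)$. Moreover

$$v(m(\theta))=\psi(z+\zeta)-\langle\nabla\psi(z+\zeta),\zeta\rangle=-\tfrac12\zeta^\top\Psi\zeta+o(|\zeta|^2).$$

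This gives (R1).

By the implicit function theorem there is an $\epsilon>0$ with the following property. For all small $\theta$ and all $\zeta_2\in E_2$ with $|\zeta_2|\le\epsilon$, some $\zeta_1\in E_1$ satisfies $\hat q(z+\zeta_1+\zeta_2)=m(\theta)$. Maximality of $\hat q$ then gives $v(m(\theta)+n)\le v(m(\theta))+\langle n,\zeta_2\rangle$. Taking $\zeta_2=-\epsilon n/|n|$ (or $0$ if $n=0$) and using (R1) proves (R2) for small $\theta$. On the remaining compact part of $\triangle$ the function $v$ is strictly negative, so (R2) follows after decreasing $\epsilon_0$. $\square$

### A.2 Perturbed games and the constant (Lemma 6)

An optimal action of the $q^*$-game is $O(|\theta|)$-optimal in the $m(\theta)$-game, and conversely. So (R3) implies that the two games' sets of optimal actions are within Hausdorff distance $O(|\theta|)$. We use this fact repeatedly.

**Lemma 14.** *Fix $\mu\in X^*$ and vectors $e_x\in E$. Let $\theta\to0$ and $\epsilon\downarrow0$ along a sequence. There are distributions $\mu'\to\mu$ such that any moves with distribution $\mu'$ and weights $q_x=m(\theta)+\epsilon(e_x+o(1))$ have gain*

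$$g\ge v(m(\theta))+\epsilon\Big(\min_{p\in P^*}\mathbb E_\mu\langle e_x,a(p,x)\rangle-o(1)\Big).$$

*Proof.* Let $G(p)=\mathbb E_\mu\langle e_x,a(p,x)\rangle$. By (R3) and the fact above, there is a constant $M$ such that, uniformly in $p$,

$$G(p)+M\Big(\max_x\langle m(\theta),a(p,x)\rangle-v(m(\theta))\Big)\ge\min_{P^*}G-o(1).$$

By the minimax theorem, the maximum over $x$ may be replaced by the expectation under one distribution $\mu''$ that does not depend on $p$. Choose $\mu_\theta\to\mu$ optimal in the $m(\theta)$-game, and let $\mu'=(1-M\epsilon)\mu_\theta+M\epsilon\mu''$. For every $p$,

$$\mathbb E_{\mu'}\langle q_x,a(p,x)\rangle\ge v(m(\theta))+M\epsilon\big(\langle m(\theta),a(p,\mu'')\rangle-v(m(\theta))\big)+\epsilon\big(G(p)-o(1)\big).$$

The claim follows. $\square$

*Proof of Lemma 6.*

**The sets $P(\mu)$ are nonempty.** For $\nu\in E$, apply Lemma 14 with $\theta=0$ and all $q_x=q^*+\epsilon\nu$. The gain is at most $v(q^*+\epsilon\nu)\le0$. Hence $\min_{p\in P^*}\langle\nu,a(p,\mu)\rangle\le0$ for every $\nu\in E$. By separation, some $p\in P^*$ makes $a(p,\mu)$ orthogonal to $E$, that is, a multiple of $\mathbf 1$. Since $\langle q^*,a(p,\mu)\rangle=0$, this multiple is zero.

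**The constant is finite.** For $A,N>0$ define $h_{A,N}$ by

$$h_{A,N}(0)=h_{A,N}'(0)=0,\qquad h_{A,N}''(y)=\frac A{(|y|+N)^2}.\tag{9}$$

Then $|h'_{A,N}|\le A/N$. In orthonormal coordinates, $f(y)=\sum_ih_{A,N}(y_i)$ satisfies $H(D^2f(y)^{-1})\le C_0^2(|y|^2+N^2)/A$. Its level is finite if $A$ is large, and it is admissible if $N$ is then chosen large.

**The constant is positive.** By strict complementarity [20], there are $\mu\in X^*$ and $p^\circ\in P^*$ with $\langle q^*,a(p^\circ,x)\rangle<0$ for all $x$ outside the support of $\mu$. Fix a unit vector $e\in E_1$. We claim that

$$V:=\min_{p\in P(\mu)}\mathbb E_\mu\langle e,a(p,x)\rangle^2>0.$$

Suppose that some $p\in P(\mu)$ gives zero. For $\theta=se$ with $s\to0$, choose optimal actions $p_\theta\to p$, $p_\theta^\circ\to p^\circ$ and $\mu_\theta\to\mu$ in the $m(\theta)$-game. For small $s$, complementary slackness against $p^\circ_\theta$ shows that $\mu_\theta$ is supported within the support of $\mu$. On that support both $\langle q^*,a(p,x)\rangle$ and $\langle e,a(p,x)\rangle$ vanish. Also, the support of $p$ lies within that of $p_\theta$, so $p$ is a best response to $\mu_\theta$. Therefore

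$$v(m(\theta))=\langle m(\theta),a(p,\mu_\theta)\rangle=\langle\gamma(\theta),a(p,\mu_\theta)\rangle=o(s^2),$$

because $\gamma(\theta)=O(s^2)$ and $a(p,\mu)=0$. This contradicts (R1), proving the claim.

Now let $f$ be admissible with level at most $\lambda'>0$. By Cauchy–Schwarz, $H((D^2f)^{-1})\ge V/(2e^\top D^2f\,e)$. Hence

$$e^\top D^2f(se)\,e\ge\frac V{2\lambda'+s^2e^\top Qe}.$$

Integrating over $s\in\mathbb R$ gives $\operatorname{diam}\Sigma\ge\pi V/\sqrt{2\lambda'e^\top Qe}$. So $\lambda'$ is bounded away from zero. $\square$

### A.3 Construction of the potential (Lemma 7)

It suffices to prove the lemma with $(1+3\delta)L$ in place of $L$ in (a), for arbitrary $\delta>0$ and $\lambda'>\lambda$. Indeed, rescaling $L$ then multiplies $\lambda'$ by $(1+3\delta)^2$.

Write $q=m(\theta)+n$ and $q_x=m(\theta_x)+n_x$, and use orthonormal coordinates on $E_1$ and $E_2$. By (6), (R2) and the Lipschitz property of $\gamma$, there is a constant $C_1$ with

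$$g\le-\epsilon_0(|\theta|^2+|n|)+C_1\mathbb E\big(|\theta_x-\theta|+|n_x-n|\big).\tag{10}$$

We take $\Phi_L=\Phi^1+\Phi^2+\Phi^3$. The first term provides the sharp constant. The other two pay for all moves except those that are small, close to $q^*$ and tangent to $E_1$.

**The first term.** Choose an admissible $f$ with $f(0)=0$ and level $\lambda''<\lambda'$. Its conjugate $U$ has minimum $0$ and is $C^2$ on the open convex set $\Omega=\nabla f(E_1)\subseteq\Sigma$.

By the Hahn–Banach theorem, each vertex $b$ of $\Sigma$ has a lift $b+b_2$, with $b_2\in E_2$, such that $\langle q-q^*,b+b_2\rangle\le1$ on $\triangle$. Interpolate these lifts over a triangulation of $\Sigma$, and approximate uniformly. This gives a polynomial map $\phi:E_1\to E_2$ with $\langle q-q^*,b+\phi(b)\rangle\le1+\delta$ for all $q\in\triangle$ and $b\in\Sigma$. Define

$$\Phi^1(q)=\sup_{b\in\Omega}\ \big[L\langle q-q^*,b+\phi(b)\rangle-U(b)\big].$$

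This function is convex, vanishes at $q^*$, and is at most $(1+\delta)L$.

**The second term.** Let $\Phi^2(q)=\sum_ih_{A,N}(L\theta_i)$, with $h_{A,N}$ from (9). Apply (7) to each coordinate with $r=|\theta|+N/L$, $\omega=A/(4r^2)$ and $s=C_1+1$. For large $L$ we have $r\le2$. So for a large constant $A$ that does not depend on $N$,

$$J(\Phi^2)\ge(C_1+1)\mathbb E|\theta_x-\theta|-\tfrac{\epsilon_0}2\big(|\theta|^2+N^2/L^2\big).\tag{11}$$

Now fix $N$ so large that $\Phi^2\le\delta L$.

**The third term.** Let

$$\Phi^3(q)=L^{3/4}\Big(\sum_j|n_j|^{5/4}+A'|\theta|^2\Big).$$

The increment $n_x-n$ is linear in $\xi_x$ up to $O(|\theta_x-\theta|^2)$, and $|\cdot|^{5/4}$ has bounded derivative on the relevant range. So for a large constant $A'$, the Bregman divergence of $\Phi^3$ from $q$ to $q_x$ is at least $L^{3/4}|\theta_x-\theta|^2$ plus the sum of the divergences of $L^{3/4}|\cdot|^{5/4}$ in the coordinates of $n$. In particular $\Phi^3$ is convex.

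Apply (7) to those coordinates with $r=|n|+L^{-2}$ and $\omega=\frac5{16}L^{3/4}(2r)^{-3/4}$. Then $\omega r$ is at least a constant times $L^{1/4}$, so for large $L$ we may take $s=L^{1/16}$. This gives

$$J(\Phi^3)\ge L^{3/4}\mathbb E|\theta_x-\theta|^2+L^{1/16}\mathbb E|n_x-n|-O(L^{-1/8})\big(|n|+L^{-2}\big).\tag{12}$$

Also $\Phi^3\le\delta L$ for large $L$, which proves (a). Each of the three terms satisfies (b) directly from its definition.

**Proof of (c).** Suppose that (c) fails for a sequence of moves with $L\to\infty$. Since $J(\Phi^1)\ge0$, we have $J(\Phi^2)+J(\Phi^3)\le g+O(L^{-2})$. Inserting (10), (11) and (12) yields

$$|\theta|^2+|n|+\mathbb E|\theta_x-\theta|=O(L^{-2}),\qquad\mathbb E|n_x-n|+\mathbb E|\theta_x-\theta|^2=o(L^{-2}).$$

Let $\xi_x^\perp$ be the component of $\xi_x$ in $E_2$. It equals $n_x-n+O(|\theta||\theta_x-\theta|+|\theta_x-\theta|^2)$. Hence

$$\mathbb E|\xi_x|=O(L^{-2}),\qquad\mathbb E|\xi_x^\perp|=o(L^{-2}).$$

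Pass to a subsequence along which $L\theta\to y$ and $\mu\to\bar\mu$. Since $g\ge-O(L^{-2})$, $q\to q^*$ and $\mathbb E|\xi_x|\to0$, we have $\bar\mu\in X^*$. Put $B=D^2f(y)^{-1}$. Choose $p\in P(\bar\mu)$ such that $\bar a_x:=\bar a(p,x)$ satisfies $\frac12\mathbb E_{\bar\mu}\bar a_x^\top B\bar a_x\le H(B)$.

We first bound the gain. Choose $p_\theta\to p$ optimal in the $m(\theta)$-game. By (R1), and because $a(p_\theta,\mu)\to0$,

$$g\le v(m(\theta))+\langle n,a(p_\theta,\mu)\rangle+\mathbb E\langle\xi_x,a(p_\theta,x)\rangle=-\frac{y^\top Qy}{2L^2}+\mathbb E\langle\xi_x,\bar a_x\rangle+o(L^{-2}).\tag{13}$$

Next we bound $J(\Phi^1)$. The component of $q-q^*$ in $E_2$ is $O(L^{-2})$. So the function of $b$ maximised in $\Phi^1(q)$ differs from $\langle y,b\rangle-U(b)$ by a term that tends to zero in $C^2(\Omega)$. That limit is concave, with unique maximiser $\nabla f(y)$ and Hessian $-B$ there. Hence the supremum is attained at interior points $b_L\to\nabla f(y)$.

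Use $b=b_L+\bar a_x/L$ in the definition of $\Phi^1(q_x)$, and expand around $b_L$:

$$\Phi^1(q_x)\ge\Phi^1(q)-\frac{\bar a_x^\top B\bar a_x+o(1)}{2L^2}+L\langle\xi_x,b_L+\phi(b_L)\rangle+\langle\xi_x,\bar a_x\rangle-O(|\xi_x^\perp|).$$

The third term on the right has mean zero. Averaging and comparing with (13), we obtain

$$g-J(\Phi^1)\le\frac{H(B)-\frac12y^\top Qy+o(1)}{L^2}\le\frac{\lambda''+o(1)}{L^2}.$$

But $J(\Phi_L)\ge J(\Phi^1)$, $|q-q^*|\to0$ and $\lambda''<\lambda'$. So these moves eventually satisfy (c), a contradiction. $\square$

### A.4 Optimality of the constant (Lemma 8)

We take a limit of the rescaled potentials, show that it satisfies the inequality behind (8) almost everywhere, and smooth it.

**The limit.** By convexity, $\Phi_L$ is $O(L)$-Lipschitz near $q^*$. Along a subsequence, the functions $y\mapsto\Phi_L(q^*+y/L)$ on $E_1$ therefore converge locally uniformly to a convex function $f_0$.

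Let $e\in E_1$ satisfy $q^*+e\in\triangle$, and let $s>0$. Apply convexity of $\Phi_L$ to the mixture of $q^*+y/L$ and $q^*+e$ that gives the latter weight $s/L$. In the limit, $f_0(y+se)\le f_0(y)+sw$. So all subgradients of $f_0$ lie in $w\Sigma$.

**The differential inequality.** By Alexandrov's theorem, $f_0$ has a second-order Taylor expansion at almost every point. Its pointwise Hessian is dominated by its distributional Hessian [21, §§6.3–6.4].

Fix such a point $y$, a distribution $\mu\in X^*$, vectors $\zeta_x\in E_1$ with $\mathbb E_\mu\zeta_x=0$, and $\nu\in E$. The functions

$$f_L(y'):=\Phi_L\big(m(y'/L)+\nu/L^2\big)$$

also converge locally uniformly to $f_0$, because their arguments differ from $q^*+y'/L$ by $O(L^{-2})$. For $\delta>0$, let $\chi(y')$ be the Taylor polynomial of $f_0$ at $y$ plus $\delta|y'-y|^2$. On a small closed ball around $y$, the function $f_0-\chi$ is maximised only at $y$. So the maximisers $y_L$ of $f_L-\chi$ on that ball tend to $y$.

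Take $\mu'$ from Lemma 14 with $\theta=y_L/L$, $\epsilon=L^{-2}$ and $e_x=\zeta_x+\nu$. Put $\zeta_x'=\zeta_x-\mathbb E_{\mu'}\zeta_x$, which tends to $\zeta_x$. Consider the move with distribution $\mu'$ and weights

$$q_x=m(\theta+\zeta_x'/L^2)+\nu/L^2.$$

These weights have the form required by Lemma 14 and lie within $O(1/L)$ of $q^*$. Their mean is $m(\theta)+\nu/L^2+O(L^{-4})$. By the choice of $y_L$,

$$J(\Phi_L)=\mathbb E_{\mu'}f_L(y_L+\zeta_x'/L)-f_L(y_L)+O(L^{-3})\le\frac{\mathbb E_\mu\,\zeta_x^\top\big(D^2f_0(y)+2\delta I\big)\zeta_x+o(1)}{2L^2}.$$

Combine this with Lemma 14, (R1) and the hypothesis. Letting $L\to\infty$ and then $\delta\to0$ gives

$$\min_{p\in P^*}\mathbb E_\mu\langle\zeta_x+\nu,a(p,x)\rangle-\tfrac12\mathbb E_\mu\,\zeta_x^\top D^2f_0(y)\zeta_x\le\eta+\tfrac12y^\top Qy.$$

Take the supremum over $\nu\in E$. By the minimax theorem this restricts the minimum to those $p\in P^*$ with $a(p,\mu)$ orthogonal to $E$. As seen in Appendix A.2, these form $P(\mu)$. Thus

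$$\min_{p\in P(\mu)}\mathbb E_\mu\langle\zeta_x,a(p,x)\rangle-\tfrac12\mathbb E_\mu\,\zeta_x^\top D^2f_0(y)\zeta_x\le\eta+\tfrac12y^\top Qy.\tag{14}$$

**Smoothing.** Let $f$ be the convolution of $f_0$ with the centred Gaussian of covariance $\delta I$, plus $\delta\sqrt{1+|y|^2}$. Then $f$ is smooth, $D^2f\succ0$, and $\nabla f\in w'\Sigma$ for some positive $w'=w+O(\delta)$. The Hessian of $f$ dominates the Gaussian average of the pointwise Hessian of $f_0$. So $f$ satisfies (14) at every $y$, with $\eta$ replaced by $\eta'=\eta+\frac\delta2\operatorname{tr}Q$.

Take the supremum over mean-zero $\zeta$, and exchange it with the minimum over the compact convex set $P(\mu)$. For fixed $p\in P(\mu)$ the unconstrained maximiser is $\zeta_x=D^2f(y)^{-1}\bar a(p,x)$, which has mean zero. Taking also the supremum over $\mu\in X^*$, we find

$$H\big(D^2f(y)^{-1}\big)\le\eta'+\tfrac12y^\top Qy\qquad\text{for all }y\in E_1.$$

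Since $H$ is positively homogeneous, the function $y\mapsto f(y/w')$ is admissible with level at most $w'^2\eta'$. Letting $\delta\to0$ gives $\lambda\le w^2\eta$. $\square$
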